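# A Sharp Threshold for Nonparametric Covariate Testing on a Fixed Spatial Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric tests for spatial regression remove the nuisance covariates from the response and compare what remains with shifted copies of the covariate of interest. On a fixed window, however, every covariate is a function of location, and a flexible nuisance model may leave nothing to compare. We determine when this happens. Let the covariates be possibly correlated Gaussian fields of Matérn type with smoothness below one, and let the nuisance model be any sum of unrestricted functions of groups of covariates. A further covariate can be tested under infill sampling if and only if the smoothness parameters within every group sum to less than the dimension of the window. At or above this threshold, no asymptotically valid test has limiting power above its level, whatever the effect size. Below it, we construct a random shift test that is consistent when the errors are no rougher than the covariate of interest. Its level is controlled for arbitrary stationary covariates, nonstationary errors and discontinuous nuisance functions. In the plane, with exponential covariances, one can therefore adjust for any number of three-way interactions, but not for a single four-way interaction.

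## 1 Introduction

Random shift methods test the association between spatial processes without a model for their autocorrelation (Lotwick and Silverman, 1982; Mrkvička et al., 2021). Wi et al. (2026) extend them to regression. They fit the nuisance covariates by a multivariate Nadaraya–Watson (NW) estimator or a generalized additive model (GAM), and then shift the covariate of interest against the residual field. Their theory lets the window grow. Their application concerns a fixed region, where the covariates are available as maps and the sites are sampled at random. In this manuscript, we ask which nuisance models leave anything to test when such a region is sampled more and more densely.

There are two reasons for doubt. First, several maps taken together may identify the location, so that every surface is a function of them. Fourcade et al. (2018) found that even paintings, used as covariate maps, predict species distributions well. Second, terms that are harmless separately may span everything jointly, an extreme form of concurvity (Buja et al., 1989). Indeed, Kolmogorov (1957) constructed five continuous maps on the square whose additive model contains every continuous surface.

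The closest fixed-domain results concern a different obstacle. Datta and Stein (2025) give smoothness conditions, sharp apart from a boundary case, for estimating a slope in the presence of an unobserved Gaussian field. Huang (2026) treats smooth nonlinear effects. Both compare the covariate with a latent field, whereas our obstacle consists of unknown functions of observed maps. For independent observations, Shah and Peters (2020) show that conditional independence cannot be tested with even one continuous nuisance covariate. We are not aware of a criterion for spatial data.

We show that the answer depends on one number: the largest total smoothness of the covariates that enter a single term. If it is at least the dimension of the window, testing is impossible. If it is smaller, a random shift test works, however many terms there are and however they overlap. The main step is to prove that such terms, together with finitely many shifted copies, almost surely leave an infinite-dimensional residual space on every cube.

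Section 2 gives the background, and Section 3 describes the test. Section 4 states the results, Section 5 applies them to common covariance models, and Section 6 discusses their limits. All proofs are in the supplementary material.

## 2 Background

### 2.1 Nonparametric Models for Spatial Regression

Let $\mathcal W\subset\mathbb R^D$ be compact with nonempty interior. The nuisance covariates are $x_1,\dots,x_d$, and $x_{d+1}$ is the covariate of interest. Fix a nonempty family $\mathcal J$ of nonempty subsets of $\{1,\dots,d\}$, and write $x_J=(x_j)_{j\in J}$. We consider

$$
y(s)=\beta x_{d+1}(s)+\sum_{J\in\mathcal J}f_J(x_J(s))+\epsilon(s),\qquad Y_i=y(s_i)+\eta_i. \tag{1}
$$

The data are the covariate maps on $\mathcal W$ and the pairs $(s_i,Y_i)$, $i=1,\dots,n$. The null hypothesis is $\beta=0$. The NW model has the single term $J=\{1,\dots,d\}$, and the GAM has $d$ singleton terms. Any spatial trend is included in $\epsilon$, and $\eta_i$ is the nugget.

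### 2.2 The Nuisance Space

For a compact set $B$ and vectors $v_0,\dots,v_K$, let $\mathcal N(B;v_0,\dots,v_K)$ be the closed linear span in $L^2(B)$ of the functions

$$
s\mapsto P(x_J(s+v_k)),\qquad J\in\mathcal J,\quad 0\le k\le K,\quad P\text{ a polynomial}.
$$

Write $\mathcal N(B)=\mathcal N(B;0)$. Polynomials are dense in $L^2$ of a compactly supported finite measure. For locally bounded covariates, the space therefore contains $f_J(x_J(\cdot+v_k))$ for every locally bounded Borel function $f_J$.

The population residual field is the projection of $y$ onto $\mathcal N(\mathcal W)^\perp$. We call the model *saturated* if $\mathcal N(\mathcal W)=L^2(\mathcal W)$. The residual field is then zero for every response, and so are its covariance and distance covariance with any shifted covariate.

### 2.3 Random Shift Tests

The minus correction computes every replicate on one subwindow (Mrkvička et al., 2021). The replicates then share a marginal distribution, but they need not be exchangeable (Harris, 2020).

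We borrow two devices to obtain exchangeability. The first is to place the observed configuration at a random position among the shifts (Besag and Clifford, 1989; Ramdas et al., 2023). The second is to remove the nuisance covariates together with their transformed copies, as in exact permutation tests for linear models (Lei and Bickel, 2021; D'Haultfœuille and Tuvaandorj, 2024). In a linear model, counting dimensions shows when something survives this removal. Here the removed space is infinite-dimensional.

## 3 Methods

Choose vectors $w_0,\dots,w_K$ and a closed cube $B$ such that the cubes $B+w_k$ are disjoint and $B+w_k-w_{k'}\subset\mathcal W$ for all $k,k'$. Functions on $B$ are extended by zero, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. With $\widehat g$ the Fourier transform of $g$, define

$$
\lambda_H(\omega)=(1+|\omega|^2)^{-H-D/2},\qquad \|g\|_H^2=\int|\widehat g(\omega)|^2\lambda_H(\omega)\,d\omega .
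$$

Up to a constant, $\|g\|_H^2$ is the variance of the integral of $g$ against a Matérn field of smoothness $H$.

**Algorithm 1 (Random shift test on a fixed window).**

1. Draw a uniform permutation $\pi$ of $\{0,\dots,K\}$. Put $v_k=w_{\pi(k)}-w_{\pi(0)}$ and $\mathcal N=\mathcal N(B;v_0,\dots,v_K)$.
2. Let $\widehat H$ be the supremum of the $\gamma\in[0,1]$ for which all the maps $x_{d+1}(\cdot+v_k)$ are $\gamma$-Hölder on the rational points of $B$.
3. Project a fixed dense sequence of $L^2(B)$ onto $\mathcal N^\perp$. Apply Gram–Schmidt for $\|\cdot\|_{\widehat H}$, dropping dependent elements, to obtain $g_1,g_2,\dots$. Keep the longest initial segment $g_1,\dots,g_m$ with $\sum_{\nu\le m}\|g_\nu\|_{L^2}^2\le n^{1/4}$.
4. Compute
$$
\mathbf a_k=\big(\langle g_\nu,x_{d+1}(\cdot+v_k)\rangle\big)_{\nu\le m},\qquad
\widehat{\mathbf y}=\Big(\frac{|\mathcal W|}{n}\sum_{i=1}^n g_\nu(s_i)Y_i\Big)_{\nu\le m},\qquad
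T_k=\frac{|\mathbf a_k^\top\widehat{\mathbf y}|}{|\mathbf a_k|},
$$
with $T_k=0$ if $m=0$ or $\mathbf a_k=0$.
5. Reject when
$$
p^n=\frac{1+\#\{k\ge1:T_k\ge T_0-n^{-1/4}\}}{K+1}\le\alpha .
$$

The statistic $T_k$ is a whitened covariance between the residual response and the shifted covariate. The contrasts $g_\nu$ annihilate every nuisance function, so no $f_J$ is estimated. The margin $n^{-1/4}$ absorbs the error caused by sampling the sites.

## 4 Theoretical Results

**Assumption 1.** The field $x=(x_1,\dots,x_{d+1})$ is measurable and strictly stationary on $\mathbb R^D$, with locally bounded paths. The $f_J$ are locally bounded Borel functions. The field $\epsilon$ is measurable, with bounded paths on $\mathcal W$. The sites are i.i.d. uniform on $\mathcal W$, and the $\eta_i$ are i.i.d. with mean zero and variance $\sigma^2<\infty$. The objects $x$, $\epsilon$, $(s_i)$ and $(\eta_i)$ are independent.

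**Assumption 2.** The field $x$ is centered, stationary, Gaussian and continuous. For some $H_1,\dots,H_{d+1}\in(0,1)$ and $c,C>0$, its spectral density matrix satisfies

$$
c\,\Lambda(\omega)\preceq S(\omega)\preceq C\,\Lambda(\omega),\qquad \Lambda=\operatorname{diag}(\lambda_{H_1},\dots,\lambda_{H_{d+1}}).
$$

**Assumption 3.** There is $C<\infty$ such that $\mathbb E\langle g,\epsilon\rangle^2\le C\|g\|_{H_{d+1}}^2$ for all $g\in L^2(\mathcal W)$.

Only Assumption 1 is imposed under the null hypothesis. It allows any dependence between the covariates and does not require stationary errors. Assumption 2 covers independent Matérn fields with smoothness $H_j$ and stable covariances $\exp(-|h/r|^{2H_j})$. It also covers correlated versions whose coherence matrix is uniformly positive definite. Assumption 3 holds if $\epsilon$ is a smooth trend plus a stationary field with spectral density $O(\lambda_{H_{d+1}})$.

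Put

$$
H_J=\sum_{j\in J}H_j,\qquad H^*=\max_{J\in\mathcal J}H_J .
$$

### 4.1 Saturation of the Nuisance Model

**Theorem 1.** *Suppose that Assumption 2 holds.*

*(a) If $H_J\ge D$ for some $J\in\mathcal J$, then almost surely, for every compact $B$, every element of $L^2(B)$ equals $h(x_J)$ almost everywhere for some Borel function $h$. In particular, the model is saturated.*

*(b) If $H^*<D$ and $v_0,\dots,v_K$ are fixed and distinct, then almost surely $\mathcal N(B;v_0,\dots,v_K)$ has infinite codimension in $L^2(B)$ for every cube $B$.*

The inequality $H_J<D$ is the classical condition for $x_J$ to have an occupation density (Geman and Horowitz, 1980). Part (a) is close to known results on polar points, and we adapt the covering idea of Talagrand (1998) and Dalang et al. (2017).

Part (b) is the main step. Densities for the separate terms do not control their sum, and the vector of all covariates may have no occupation density. We instead bound the Gram operator of the whole model from below by a martingale over spatial scales. This combines the scheme of Shmerkin and Suomala (2018) with matrix concentration, used as in Cohen et al. (2013).

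### 4.2 Testability of the Covariate

**Theorem 2.** *Let $\phi_n$ be tests such that $\limsup_n\mathbb E\phi_n\le\alpha$ under each null model that satisfies Assumption 1 and has bounded covariates with a finite range of dependence. Then*

$$
\limsup_{n\to\infty}\mathbb E\phi_n\le\alpha
$$

*under every model satisfying Assumptions 1 and 2 with $H^*\ge D$, whatever the value of $\beta$.*

Only pointwise asymptotic level is required here. The null covariates involved are strongly mixing and have compactly supported covariances, as in the theory of Wi et al. (2026). Like Shah and Peters (2020), we approximate the alternative by a mixture of null models.

**Theorem 3.** *Suppose that Assumption 1 holds, and let $p^n$ be given by Algorithm 1.*

*(a) If $\beta=0$, then for every $n$,*

$$
\mathbb P(p^n\le\alpha)\le\alpha+\mathbb E\min\Big\{1,\;4(K+1)|\mathcal W|\big(\sup_{\mathcal W}y^2+\sigma^2\big)n^{-1/4}\Big\}.
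$$

*In particular, $\limsup_n\mathbb P(p^n\le\alpha)\le\alpha$.*

*(b) If $\beta\ne0$, Assumptions 2 and 3 hold, $H^*<D$ and $\alpha\ge1/(K+1)$, then $\mathbb P(p^n\le\alpha)\to1$.*

Thus, under Assumptions 1–3, the best limiting power of an asymptotically valid test is $1$ if $H^*<D$ and $\alpha$ if $H^*\ge D$. The bound in (a) involves the size of the nuisance functions but not their smoothness.

## 5 Application

Take $D=2$ and covariates with a common smoothness $H$. A term may then contain at most $\lceil 2/H\rceil-1$ covariates. The number of terms, the variances and the range parameters play no role.

| Covariance | $H$ | Most covariates in one term |
|---|---|---|
| Stable, shape $1/2$ | $1/4$ | 7 |
| Exponential | $1/2$ | 3 |
| Matérn | $2/3\le H<1$ | 2 |

With exponential covariances, the NW model is testable with three nuisance covariates and untestable with four, which is exactly the critical case. The GAM is testable for every $d$. The design of Wi et al. (2026, Section 5.1) has $H^*=1/2$, and its error structures SE1, SE4 and E1 satisfy Assumption 3.

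The negative results also cover some differentiable covariates, by the remark in Section A.2. The design of Wi et al. (2026, Section 5.2) has two rough and two differentiable covariates. When either rough covariate is tested, the NW model in the other three is saturated and the conclusion of Theorem 2 holds. This is compatible with the power reported there, because a kernel fit exploits the smoothness of the simulated regression function. It shows that some such restriction is necessary.

## 6 Discussion

On a fixed window, the choice between the NW model and the GAM affects more than the rate of estimation. It can decide whether the hypothesis is testable at all. The criterion is that each term has total smoothness below the dimension of the window.

The results have three limits. First, the positive results assume $H_j<1$, and we do not settle the corresponding case for differentiable covariates. Second, Algorithm 1 uses exact covariate maps. We give no rate for its power and have not studied a discretized version numerically. Third, a quantitative smoothness bound on the $f_J$ defines a smaller null hypothesis, to which Theorem 2 does not apply. How much smoothness restores testability above the threshold remains open.

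## Supplementary Material

## A Proofs of the Main Theoretical Results

Constants $c,C>0$ may change from line to line. We use two published inequalities.

- **Anderson (1955).** A centered Gaussian measure gives a closed symmetric convex set at least as much mass as any translate of that set.
- **Tropp (2012, Theorem 1.4).** Let $Z_i$ be independent centered symmetric $N\times N$ matrices with $\|Z_i\|\le L$ and $\|\sum_i\mathbb EZ_i^2\|\le V$. Then
$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2N\exp\Big(-\frac{t^2/2}{V+Lt/3}\Big). \tag{2}
$$

A stationary field $Z$ with spectral density at most $C\lambda_H$, where $0<H<1$, satisfies

$$
\mathbb E|Z(s)-Z(t)|^2\le C'|s-t|^{2H}. \tag{3}
$$

If its spectral density is at least $c\lambda_H$, the reverse inequality holds for $|s-t|\le1$, with another constant.

### A.1 Preliminary Lemmas

Fix a smooth $\varphi\ge0$, supported in the ball of radius $1/2$, with $\int\varphi^2=1$. Let $G$ be the convolution of $\varphi$ with Gaussian white noise. It is a smooth stationary field of unit variance. Its restrictions to sets at mutual distance at least one are independent.

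**Lemma 1.** *Under Assumption 2, for some $a>0$ the covariates can be realized as*

$$
x_j(s)=R_j(s)+a\sum_{l\ge0}2^{-lH_j}G_{jl}(2^ls),
$$

*where the $G_{jl}$ are independent copies of $G$, and $R$ is an independent continuous centered stationary Gaussian field. For each $\kappa$, the sum of the layers $l\ge\kappa$ has spectral density at least $c_\kappa\lambda_{H_j}$ with $c_\kappa>0$.*

*Proof.* Layer $l$ has spectral density $a^2(2\pi)^{-D}2^{-l(2H_j+D)}|\widehat\varphi(2^{-l}\omega)|^2$. The function $\widehat\varphi$ decays rapidly and $\widehat\varphi(0)\ne0$. The sum over $l\ge\kappa$ therefore lies between $c_\kappa\lambda_{H_j}$ and $Ca^2\lambda_{H_j}$.

For small $a$, subtracting the full sums from the diagonal of $S$ leaves a nonnegative definite matrix. We take this as the spectral density of $R$, which is continuous by (3). The series converges locally uniformly almost surely, since the expected supremum of $|G(2^l\cdot)|$ on a fixed cube is $O(\sqrt{l+1})$. ∎

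**Lemma 2.** *Fix $M,C,\delta>0$ and $H_1,\dots,H_q\in(0,1)$. There is $p>0$ such that every continuous centered Gaussian field $Z:[0,M]^D\to\mathbb R^q$ with $Z(0)=0$ and $\mathbb E|Z_j(s)-Z_j(t)|^2\le C|s-t|^{2H_j}$ satisfies $\mathbb P(\max_j\sup|Z_j|\le\delta)\ge p$.*

*Proof.* By Kolmogorov's tightness criterion, one compact set of continuous functions has probability at least $1/2$ under all these laws. Cover it by $N$ closed balls of radius $\delta$. One ball has probability at least $1/(2N)$. By Anderson's inequality, so does the centered ball. ∎

**Lemma 3.** *Under Assumption 2, fix distinct points $t_0,\dots,t_K$. Let $\mathcal G_r$ be generated by the increments $x(t_k+h)-x(t_k)$, where $|h|\le r$ and $0\le k\le K$. Then every event in $\bigcap_{r>0}\mathcal G_r$ has probability zero or one.*

*Proof.* Let $\mathcal H_r$ be the closed linear span of the coordinates of these increments. In the spectral representation, an element of $\bigcap_r\mathcal H_r$ corresponds to functions $\psi_j\in L^2(\lambda_{H_j})$. By Assumption 2, for every $r$, each $\psi_j$ is a limit in that space of combinations of $e^{i\omega\cdot(t_k+h)}-e^{i\omega\cdot t_k}$ with $|h|\le r$.

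This convergence implies convergence as tempered distributions. Hence $\psi_j$ is the Fourier transform of a distribution that annihilates every test function which is constant near each $t_k$. Such a distribution is a finite combination of derivatives, of order at least one, of Dirac masses at the $t_k$.

The distribution also belongs to the Sobolev space of order $-H_j-D/2$. If it were nonzero, a smooth cutoff around one $t_k$ would give a nonconstant polynomial in $L^2(\lambda_{H_j})$. This is impossible because $H_j<1$. Thus $\bigcap_r\mathcal H_r=\{0\}$, and the projections $P_r$ onto $\mathcal H_r$ tend strongly to zero as $r\downarrow0$.

For $\zeta$ in the Gaussian space of $x$, it follows that

$$
\mathbb E(e^{i\zeta}\mid\mathcal G_r)=\exp\{iP_r\zeta-\tfrac12\mathbb E(\zeta-P_r\zeta)^2\}\to\mathbb Ee^{i\zeta}\quad\text{in }L^2 .
$$

These exponentials span a dense subspace of $L^2(\sigma(x))$, which proves the claim. ∎

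### A.2 Proof of Theorem 1(a)

Put $q=|J|$. For a compact set $Q$, let $\mu_Q$ be the image under $x_J$ of Lebesgue measure on $Q$.

*Step 1: for a cube $Q$, the measure $\mu_Q$ is almost surely singular.* Fix $\delta>0$. Call $s+[0,r]^D$ *flat* if $|x_j(t)-x_j(s)|\le\delta r^{H_j}$ for all $t$ in it and all $j\in J$. By (3) and Lemma 2, this has probability at least $p>0$, uniformly in $r$. The event that $s+[0,2^{-l}]^D$ is flat for infinitely many $l$ therefore has probability at least $p$. By Lemma 3, it has probability one.

By Fubini's theorem and the Vitali covering theorem, almost all of $Q$ is almost surely covered by disjoint flat cubes inside $Q$, with sides $r_i\le1$. The union of their images carries $\mu_Q$. Since $H_J\ge D$, its volume is at most

$$
(2\delta)^q\sum_ir_i^{H_J}\le(2\delta)^q\sum_ir_i^D\le(2\delta)^q|Q| .
$$

Let $\delta\to0$ along a sequence.

*Step 2: for disjoint closed cubes $Q,Q'$, almost surely $\mu_Q\perp\mu_{Q'}$.* The vectors $x_J(t)-x_J(s)$, with $s\in Q$ and $t\in Q'$, have uniformly nondegenerate covariance matrices. Writing $\mathbb B(u,r)$ for a ball, we get $\mathbb E\mu_{Q'}(\mathbb B(x_J(s),r))\le Cr^q$. By Fatou's lemma and Fubini's theorem, almost surely

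$$
\liminf_{r\to0}r^{-q}\mu_{Q'}(\mathbb B(u,r))<\infty\quad\text{for }\mu_Q\text{-almost every }u .
$$

Since $\mu_Q$ is singular, $r^{-q}\mu_Q(\mathbb B(u,r))\to\infty$ for $\mu_Q$-almost every $u$. By the Lebesgue–Besicovitch differentiation theorem, the part of $\mu_{Q'}$ that is absolutely continuous with respect to $\mu_Q$ has density zero.

*Step 3: conclusion.* Almost surely, Step 2 holds for all pairs of disjoint rational cubes. The complement of a rational cube $Q$ is a countable union of rational cubes disjoint from $Q$. Hence $1_Q=1_A(x_J)$ almost everywhere, for some Borel set $A$.

The functions $h(x_J)$ in $L^2(B)$ form a closed subspace, isometric to $L^2(\mu_B)$. It contains the restrictions of all these indicators, so it equals $L^2(B)$. ∎

**Remark.** Suppose instead that the covariates are independent, continuous, stationary Gaussian fields whose variograms are positive away from zero. Suppose also that $x_j$ is locally $\gamma_j$-Hölder, with $\gamma_j\le1$ and $\sum_{j\in J}\gamma_j>D$. Subdividing a cube shows that its image under $x_J$ has volume zero. This replaces Step 1. Steps 2 and 3, and the proof of Theorem 2, apply unchanged.

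### A.3 Proof of Theorem 1(b)

**Lemma 4.** *Let $H_1,\dots,H_q\in(0,1)$, and let $\mathcal J$ be a nonempty family of nonempty subsets of $\{1,\dots,q\}$ with $H^*<D$. Let $\mathcal V$ consist of the sums $F(u)=\sum_{J\in\mathcal J}P_J(u_J)$ of polynomials. There is an integer $M$ with the following property. For $Q=[0,M]^D$ and any continuous $b:Q\to[-1,1]^q$, put*

$$
X_j(s)=b_j(s)+\sum_{l\ge0}2^{-lH_j}G_{jl}(2^ls).
$$

*Then, with probability at least $1/2$, the set $\{F(X):F\in\mathcal V\}$ is not dense in $L^2(Q)$.*

*Proof.* Constants in this proof do not depend on $M$, $b$ or $l$. Let $U=[0,1]^q$.

*Step 1: a martingale of densities.* Let $\mathcal F_l$ be generated by the layers with index below $l$. Given $\mathcal F_l$, the coordinates of $X(s)$ are independent and normal, with standard deviations $2^{-lH_j}(1-2^{-2H_j})^{-1/2}$. Let $p_l(s,u)$ be their joint density, and put

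$$
\rho_l(u)=M^{-D}\int_Qp_l(s,u)\,ds .
$$

Then $\mathbb E\{p_{l+1}(s,u)\mid\mathcal F_l\}=p_l(s,u)$, and $\rho_l$ has Lipschitz constant at most $C2^{l(q+1)}$. Since $|b_j|\le1$, we have $c_0\le\rho_0\le1$ on $U$ for a constant $c_0>0$.

*Step 2: reduction to finite grids.* Put $n_{jl}=2^{\lceil lH_j\rceil}$. A *grid of level $l$* is a set

$$
\Gamma=\prod_{j=1}^q\{(i+t_j)/n_{jl}:i=0,\dots,n_{jl}-1\},\qquad t\in[0,1)^q .
$$

Write $\operatorname{av}_\Gamma$ for the average over $\Gamma$. For a continuous function $\rho$ on $U$, let $[\rho]_l$ be the least constant such that

$$
|\operatorname{av}_\Gamma(\rho F^2)|\le[\rho]_l\operatorname{av}_\Gamma(F^2)
$$

for all $F\in\mathcal V$ and all grids of level $l$. This is a seminorm. A grid of level $l+1$ is a disjoint union of grids of level $l$, and integrating over $t$ turns grid averages into integrals over $U$. Therefore

$$
[\rho]_{l+1}\le[\rho]_l\le\sup_U|\rho|,\qquad\Big|\int_U\rho F^2\Big|\le[\rho]_l\int_UF^2 . \tag{4}
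$$

Fix a grid $\Gamma$ of level $l$. By interpolation, the restriction $\mathcal V_\Gamma$ of $\mathcal V$ to $\Gamma$ consists of all sums of functions of the $u_J$. Its dimension $N$ is at most $C2^{lH^*}$. Give it the inner product defined by $\operatorname{av}_\Gamma$.

This space is invariant under permutations of the grid values in each coordinate, and these permutations act transitively on $\Gamma$. The sum of squares of an orthonormal basis is therefore constant on $\Gamma$, and equals $N$. By Cauchy–Schwarz,

$$
\max_\Gamma F^2\le C2^{lH^*}\operatorname{av}_\Gamma(F^2),\qquad F\in\mathcal V . \tag{5}
$$

*Step 3: concentration at one scale.* Divide $Q$ into cells $I$ of side $2^{-l}$. Let $A_I$ be the symmetric operator on $\mathcal V_\Gamma$ with quadratic form

$$
F\mapsto M^{-D}\int_I\operatorname{av}_\Gamma\{p_{l+1}(s,\cdot)F^2\}\,ds .
$$

A Riemann sum of mesh $h$ of a unimodal density is at most one plus $h$ times its maximum. Applying this in each coordinate gives $\operatorname{av}_\Gamma p_{l+1}(s,\cdot)\le2^q$. By (5),

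$$
0\preceq A_I\preceq L_l\,\mathrm{Id},\qquad L_l=CM^{-D}2^{-l(D-H^*)} .
$$

The operator $\sum_IA_I$ has quadratic form $\operatorname{av}_\Gamma(\rho_{l+1}F^2)$. Its conditional mean given $\mathcal F_l$ has form $\operatorname{av}_\Gamma(\rho_lF^2)$. On the $\mathcal F_l$-measurable event $[\rho_l]_l\le2$, we thus have

$$
\sum_I\mathbb E(A_I^2\mid\mathcal F_l)\preceq L_l\sum_I\mathbb E(A_I\mid\mathcal F_l)\preceq2L_l\,\mathrm{Id} .
$$

Split the cells into $2^D$ classes by the parities of their indices. Cells in one class are at least $2^{-l}$ apart, so their operators are conditionally independent. Put $\delta_l=c_0/\{4(l+1)^2\}$, and apply (2) to the conditionally centered operators in each class, with $t=2^{-D-1}\delta_l$. On $[\rho_l]_l\le2$, the form of $\rho_{l+1}-\rho_l$ on $\mathcal V_\Gamma$ has norm above $\delta_l/2$ with conditional probability at most $C2^{lH^*}\exp(-c\delta_l^2/L_l)$.

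Viewed as a space of functions of the grid indices, $\mathcal V_\Gamma$ does not depend on the offset of $\Gamma$. Moving the offset by $h$ therefore changes this norm by at most $C2^{l(q+1)}|h|$. A union bound over a net of at most $C^{l+1}$ offsets gives

$$
\mathbb P\big([\rho_l]_l\le2,\ [\rho_{l+1}-\rho_l]_l>\delta_l\big)\le C^{l+1}\exp\{-cM^D2^{l(D-H^*)}(l+1)^{-4}\}. \tag{6}
$$

*Step 4: a lower bound for the whole model.* Since $H^*<D$, we can fix $M$ so that the right side of (6) sums over $l\ge0$ to less than $1/2$. Suppose that none of these events occurs. Induction using (4) gives

$$
[\rho_l-\rho_0]_l\le\sum_{i<l}\delta_i\le c_0/2\quad\text{and}\quad[\rho_l]_l\le2\qquad\text{for every }l .
$$

Hence $\int_U\rho_lF^2\ge(c_0/2)\int_UF^2$ for all $F\in\mathcal V$.

The measures $\rho_l(u)\,du$ converge weakly to the image under $X$ of the uniform distribution on $Q$. The function $F^21_U$ is bounded and upper semicontinuous. With $E=\{s\in Q:X(s)\in U\}$, the portmanteau theorem yields

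$$
M^{-D}\int_EF(X(s))^2\,ds\ge\frac{c_0}2\int_UF^2\qquad\text{for all }F\in\mathcal V . \tag{7}
$$

Thus (7) holds with probability at least $1/2$. Taking $F=1$ shows that it implies $|E|>0$.

*Step 5: (7) excludes density.* Let $I$ be a cell of side $2^{-l}\le D^{-1/2}$. The coordinates of $X$ are independent, and $\operatorname{Var}\{X_j(s)-X_j(t)\}\ge c|s-t|^{2H_j}$ on $I$. Therefore

$$
\mathbb E\int_{\mathbb R^J}\Big|\int_Ie^{i\xi\cdot X_J(s)}ds\Big|^2d\xi\le C\int_I\int_I|s-t|^{-H_J}\,ds\,dt\le C2^{-l(2D-H^*)} .
$$

By Plancherel's theorem, the image under $X_J$ of Lebesgue measure on $I$ has a density $\ell_{I,J}\in L^2$. The sum $\Sigma_l=\sum_I\sum_J\|\ell_{I,J}\|_{L^2}^2$ has mean at most $CM^D2^{-l(D-H^*)}$. Hence $\Sigma_l\to0$ almost surely.

Take the orthogonal ANOVA decomposition of $F\in\mathcal V$ in $L^2(U)$, and assign each component to one $J\in\mathcal J$ containing its variables. This writes $F=\sum_JF_J(u_J)$ with $\|F_J\|_{L^2(U)}\le\|F\|_{L^2(U)}$. By Cauchy–Schwarz and (7),

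$$
\Big|\int_{I\cap E}F(X(s))\,ds\Big|\le\|F\|_{L^2(U)}\sum_J\|\ell_{I,J}\|_{L^2}\le C\|F(X)\|_{L^2(Q)}\sum_J\|\ell_{I,J}\|_{L^2} .
$$

If the functions $F(X)$ were dense, this would give

$$
|I\cap E|=\|1_{I\cap E}\|_{L^2}^2\le C\sum_J\|\ell_{I,J}\|_{L^2}^2 .
$$

Summing over $I$ would give $|E|\le C\Sigma_l\to0$, a contradiction. ∎

We now prove the theorem. Regard the $x_j(\cdot+v_k)$, $j\le d$, as $q=(K+1)d$ covariates, with $K+1$ disjoint copies of $\mathcal J$. The value of $H^*$ is unchanged. Take $M$ from Lemma 4, fix a point $s_*$, and put

$$
Q_\kappa=s_*+[0,M2^{-\kappa}]^D,\qquad\mathcal E_\kappa=\{\mathcal N(Q_\kappa;v_0,\dots,v_K)\ne L^2(Q_\kappa)\}.
$$

These events are measurable, since the space has a countable set of generators.

Let $Z_j$ be $x_j$ minus its layers $l\ge\kappa$ in Lemma 1. For large $\kappa$, the cubes $Q_\kappa+v_k$ are more than $2^{-\kappa}$ apart, so those layers are independent across the cubes. The rescaled fields

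$$
a^{-1}2^{\kappa H_j}\{x_j(s_*+v_k+2^{-\kappa}t)-Z_j(s_*+v_k)\},\qquad t\in[0,M]^D,
$$

then have the form in Lemma 4, with the independent random drift

$$
b_{jk}(t)=a^{-1}2^{\kappa H_j}\{Z_j(s_*+v_k+2^{-\kappa}t)-Z_j(s_*+v_k)\}.
$$

The spectral density of $Z_j$ is at most $S_{jj}$. By (3) and Lemma 2, all the $|b_{jk}|$ are bounded by one with probability at least $p>0$, uniformly in $\kappa$. Rescaling a covariate or adding a constant to it does not change the nuisance space. Lemma 4 therefore gives $\mathbb P(\mathcal E_\kappa)\ge p/2$ for all large $\kappa$.

A function orthogonal to the nuisance space on a cube remains so when extended by zero to a larger cube. The events $\mathcal E_\kappa$ thus decrease, and their intersection has probability at least $p/2$. Each $\mathcal E_\kappa$ is determined by the increments of $x$ on the cubes $Q_\kappa+v_k$. By Lemma 3, the intersection has probability one.

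This holds simultaneously for all rational $s_*$. Every cube $B$ then contains infinitely many disjoint cubes, each supporting a nonzero function orthogonal to $\mathcal N(B;v_0,\dots,v_K)$. ∎

### A.4 Proof of Theorem 2

Fix the alternative and a set $J\in\mathcal J$ with $H_J\ge D$. Let $Q=[0,L]^D$. From a continuous function $z:Q\to\mathbb R^{d+1}$, we build a field $x^z$ by the dead leaves construction of Matheron (1968).

Take a Poisson process of unit intensity on $\mathbb R^D$ with independent uniform marks. Set $x^z(s)=z(s-t)$, where $t$ has the highest mark among the points with $s\in t+Q$. Set $x^z(s)=0$ if there is no such point. This field is stationary and bounded, and has a finite range of dependence. Let $\mathbb P_z$ be the law of the data generated by (1) with covariates $x^z$ and all other ingredients unchanged.

Now draw $z$ from the law of $x|_Q$. By Theorem 1(a), for almost every $z$ there is a bounded Borel function $h$ with $z_{d+1}=h(z_J)$ almost everywhere on $Q$. Since $z_J\ne0$ almost everywhere, we may set $h(0)=0$. Then $x^z_{d+1}=h(x^z_J)$ almost everywhere on $\mathbb R^D$.

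The sites almost surely avoid the exceptional set. Hence $\mathbb P_z$ is also the law of the data under the null model in which $f_J$ is replaced by $f_J+\beta h$. It follows that $\limsup_n\mathbb E_z\phi_n\le\alpha$ for almost every $z$.

Consider the event that some cube $t+Q$ meets $\mathcal W$ and the highest-marked such cube contains $\mathcal W$. It does not depend on $z$. Its probability $1-\delta_L$ tends to one as $L\to\infty$, because

$$
\frac{|\{t:\mathcal W\subset t+Q\}|}{|\{t:\mathcal W\cap(t+Q)\ne\emptyset\}|}\to1 .
$$

On this event, $x^z=z(\cdot-t)$ on $\mathcal W$. After averaging over $z$, this has the law of $x|_{\mathcal W}$, by stationarity. Under the alternative we therefore have, for every $n$,

$$
\mathbb E\phi_n\le\int\mathbb E_z\phi_n\,d\mathbb P(z)+\delta_L .
$$

The reverse Fatou lemma gives $\limsup_n\mathbb E\phi_n\le\alpha+\delta_L$. Let $L\to\infty$. ∎

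### A.5 Proof of Theorem 3

Put $\mathbf y=(\langle g_\nu,y\rangle)_{\nu\le m}$ and $\mathbf u_k=\mathbf a_k/|\mathbf a_k|$, with $\mathbf u_k=0$ if $\mathbf a_k=0$. Let $T_k^*=|\mathbf u_k^\top\mathbf y|$.

*Sampling error.* The function $r_k=\sum_\nu u_{k\nu}g_\nu$ satisfies $\|r_k\|_{L^2}^2\le n^{1/4}$. Given $(x,\epsilon,\pi)$, the variable

$$
\mathbf u_k^\top\widehat{\mathbf y}=\frac{|\mathcal W|}n\sum_ir_k(s_i)Y_i
$$

has mean $\mathbf u_k^\top\mathbf y$ and variance at most $|\mathcal W|(\sup_{\mathcal W}y^2+\sigma^2)n^{-3/4}$. By Chebyshev's inequality, the event

$$
\max_k|T_k-T_k^*|\le\tfrac12n^{-1/4} \tag{8}
$$

fails with probability at most the remainder term in (a). That term tends to zero by dominated convergence, for any $\beta$.

*Part (a).* By stationarity, $x'=x(\cdot-w_{\pi(0)})$ is independent of $(\pi,\epsilon)$. Moreover, $x(\cdot+v_k)=x'(\cdot+w_{\pi(k)})$. The objects $\mathcal N$, $\widehat H$, $g_\nu$ and $m$ do not depend on the order of the shifted maps, so they are functions of $x'$ alone.

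If $\beta=0$, then $\langle g_\nu,y\rangle=\langle g_\nu,\epsilon\rangle$, because $v_0=0$. Thus $T_k^*=\tau_{\pi(k)}$ for variables $\tau_0,\dots,\tau_K$ determined by $(x',\epsilon)$. The $T_k^*$ are therefore exchangeable, and

$$
p^*=\frac{1+\#\{k\ge1:T_k^*\ge T_0^*\}}{K+1}
$$

satisfies $\mathbb P(p^*\le\alpha)\le\alpha$. On (8) we have $p^n\ge p^*$, which proves (a).

*Part (b).* Condition on $\pi$. Replacing the response by its negative if necessary, assume $\beta>0$. By (3), its reverse and Kolmogorov's continuity criterion, $\widehat H=H_{d+1}$ almost surely. By Theorem 1(b), the sequence $(g_\nu)$ is infinite, so $m\to\infty$ almost surely.

Choose $\kappa$ so that the cubes $B+v_k$ are more than $2^{-\kappa}$ apart. Let $\xi$ be the sum of the layers $l\ge\kappa$ of $x_{d+1}$. Let $\mathcal A$ be generated by the nuisance covariates, by $x_{d+1}-\xi$, and by the restrictions of $\xi$ to $B+v_k$ for $k\ge1$.

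The restriction $\xi|_B$ is independent of $\mathcal A$, while $m$, the $g_\nu$ and $\mathbf a_1,\dots,\mathbf a_K$ are $\mathcal A$-measurable up to null sets. By Lemma 1 and the orthonormality of the $g_\nu$, the vector $\mathbf a_0$ is conditionally Gaussian with covariance at least $c\,\mathrm{Id}_m$. The same argument on the other cubes shows that every $\mathbf a_k$ is almost surely nonzero when $m\ge1$.

Fix $k\ge1$, and let $\Delta$ be the distance from $\mathbf a_0$ to the line spanned by $\mathbf a_k$. Anderson's inequality bounds $\mathbb P(\Delta^2\le t\mid\mathcal A)$ by the distribution function of $c\chi^2_{m-1}$ at $t$. Hence $\Delta\to\infty$ in probability.

Write $\mathbf y=\beta\mathbf a_0+\mathbf e$, where $\mathbf e=(\langle g_\nu,\epsilon\rangle)_{\nu\le m}$. For either of the vectors $\mathbf h=\mathbf u_0\pm\mathbf u_k$,

$$
\mathbf h^\top\mathbf a_0=\tfrac12|\mathbf a_0||\mathbf h|^2,\qquad|\mathbf a_0||\mathbf h|\ge\Delta,\qquad\mathbb E\{(\mathbf h^\top\mathbf e)^2\mid x\}\le C|\mathbf h|^2 .
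$$

The last bound follows from Assumption 3 and the independence of $\epsilon$ and $x$. It gives $\mathbf h^\top\mathbf e=|\mathbf h|\,O_p(1)$. With probability tending to one, both choices of $\mathbf h$ therefore satisfy

$$
\mathbf h^\top\mathbf y\ge\tfrac14\beta|\mathbf a_0||\mathbf h|^2\ge\frac{\beta\Delta^2}{4|\mathbf a_0|} .
$$

The difference $T_0^*-T_k^*$ is at least the smaller of the two values of $\mathbf h^\top\mathbf y$. Also, $|\mathbf a_0|\le n^{1/8}\|x_{d+1}\|_{L^2(B)}$. Hence $T_0^*-T_k^*>2n^{-1/4}$ for all $k\ge1$, with probability tending to one. Together with (8), this gives $\mathbb P\{p^n=1/(K+1)\}\to1$. ∎
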